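# Approximating the profit–profitability frontier in uncapacitated facility location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated facility location when both the net profit and the profitability of the investment are maximized. Myung, Kim and Tcha showed that a parametric single objective problem yields some of the efficient solutions. We approximate all of them, with the minimum profit requirement relaxed by the same factor as the profit. We first determine the worst-case accuracy of the parametric method. As the profitability of the target solution grows, the factor it guarantees in both objectives tends to 1/2. An extension which uses the same exact single objective solver raises this limit to 8/9. We then give a polynomial-time procedure with limit $1-1/e$. Unless P = NP, its entire trade-off between the two objectives is best possible at every rational level of profitability.

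*Keywords:* Location; Bi-objective; Profitability; Approximation

## 1. Introduction

A firm choosing sites for its facilities cares about the profit it earns and about the return on the capital it commits. A large investment may do well by the first measure and poorly by the second. Myung, Kim and Tcha [11] modelled this conflict as a bi-objective uncapacitated facility location problem (BUFLP). Their key theorem obtains efficient solutions from a single objective problem (UFLP) whose fixed costs are multiplied by a parameter. It does not say how well the remaining efficient solutions are represented. Brimberg et al. [3] later developed local search heuristics for a related return-on-investment model.

The strongest related guarantees come from submodular optimization. For profit alone, tight polynomial-time bounds are due to Feige et al. [5] and Jin et al. [10]. For revenue under a budget, Sviridenko [12] obtained the factor $1-1/e$, and Jiang et al. [9] give faster algorithms. Feldman and Kuhnle [6] obtain $1-e^{-s}-\varepsilon$ when the budget is multiplied by $s\ge1$. Vombatkere and Terzi [13] approximate the revenue–cost frontier. With an exact solver, in the form of a demand oracle, Badanidiyuru, Dobzinski and Oren [1] obtain $8/9-\varepsilon$ under a budget by enumerating up to $1/\varepsilon^2$ items.

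These budget results do not reach profitability factors close to one. That would require a budget smaller than the investment of the target solution, and such a budget may not pay for any of its sites. We therefore bound the profitability directly. Each of our two procedures produces a single list of solutions. For every profitable solution and every value of a parameter, some member of the list attains the following fractions of its revenue (net of variable costs) and of its profitability:

- $4\sigma(1-\sigma)$ and $1-\sigma^2$, for $0<\sigma\le 1/2$, using an exact UFLP solver (Theorem 6);
- $1-e^{-s}$ and $(1-e^{-s})/s$, for $s>0$, in polynomial time (Theorem 8).

Bounds on the profit follow, and the minimum profit requirement is met up to the same factor. The first list retains the efficient solutions of [11]. The members we add need not be efficient. Up to an $\varepsilon$, the point $\sigma=1/3$ and the range $s\ge 1$ can be deduced from [1] and [6]. Our contribution is the two complete curves, attained without any $\varepsilon$ and at all points at once. We also determine the exact guarantee of the method of [11] (Theorem 3) and show that the second trade-off is optimal unless P = NP (Theorem 9).

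Section 2 formulates the model. Section 3 analyzes and extends the parametric method, and Section 4 treats polynomial time. Section 5 gives an example, Section 6 compares the guarantees, and Section 7 concludes.

## 2. Model formulation

Let $I=\{1,\dots,m\}$ be the sites and $J=\{1,\dots,n\}$ the customers. Site $i$ has fixed cost $f_i>0$, customer $j$ has demand $D_j$, the unit price is $p$, and the unit variable cost is $t_{ij}$. Put $IN(y)=\sum_i f_iy_i$ and $CI(x)=\sum_{i,j}(p-t_{ij})D_jx_{ij}$. For a required profit $\pi_o>0$, the model of [11] is

$$\text{(BP)}\qquad \max\ [\,CI(x)-IN(y),\ CI(x)/IN(y)\,]$$

$$\text{s.t.}\quad CI(x)-IN(y)\ge\pi_o, \tag{1}$$

$$\sum_{i\in I}x_{ij}\le1,\quad 0\le x_{ij}\le y_i,\quad y_i\in\{0,1\},\qquad i\in I,\ j\in J.$$

Once the set $S$ of open sites is fixed, both objectives favor the same allocation. We therefore identify a solution with $S$. With $c_{ij}=\max\{0,(p-t_{ij})D_j\}$, its revenue, cost, profit and profitability are

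$$C(S)=\sum_{j\in J}\max_{i\in S}c_{ij},\quad f(S)=\sum_{i\in S}f_i,\quad \pi(S)=C(S)-f(S),\quad R(S)=\frac{C(S)}{f(S)}.$$

The function $C$ is nondecreasing and submodular, with $C(\emptyset)=0$. We picture $S$ as the point $(f(S),C(S))$. We call $S$ *profitable* if $\pi(S)>0$, and assume that such a set exists.

A set $S$ is an *$(\alpha,\beta)$-approximation* of a profitable set $T$ if

$$\pi(S)\ge\alpha\,\pi(T)\quad\text{and}\quad R(S)\ge\beta\,R(T).$$

If $T$ satisfies (1), then $S$ satisfies (1) with $\alpha\pi_o$ in place of $\pi_o$. Some relaxation of (1) is needed in polynomial time, because deciding the feasibility of (BP) is the NP-hard decision version of the UFLP.

**Lemma 1.** *Let $R=R(T)>1$, and let $a,s>0$ satisfy $Ra>s$. If $C(S)\ge aC(T)$ and $R(S)\ge(a/s)R$, then $S$ is a $\left(\frac{Ra-s}{R-1},\frac as\right)$-approximation of $T$.*

**Proof.** We have $\pi(S)=C(S)(1-1/R(S))\ge aC(T)(1-s/(aR))=(Ra-s)f(T)$, while $\pi(T)=(R-1)f(T)$. □

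## 3. Generating efficient and nearly efficient solutions

Applied to (BP), the constraint method adds a side constraint to the UFLP, and the weighting method adds a fractional term. Myung et al. avoid both by solving

$$(P^\theta)\qquad z(\theta)=\max_{S\subseteq I}\ C(S)-\theta f(S).$$

Let $\theta_p=\max_{S\ne\emptyset}R(S)$. The function $z$ is continuous, positive for $\theta<\theta_p$, and zero at $\theta_p$. Theorem 3 of [11] states that for $1<\theta<\theta_p$, an optimal solution of $(P^\theta)$ which satisfies (1) is efficient. Let $\mathcal P$ contain one optimal set for each linear piece of $z$ on this interval.

The next lemma identifies the parametric solutions exactly, and it implies that theorem.

**Lemma 2.** *For $1<\theta<\theta_p$ and $w=(\theta-1)/z(\theta)$, the optimal solutions of $(P^\theta)$ are precisely the profitable sets minimizing*

$$\frac1{\pi(S)}+\frac{w}{R(S)-1}.$$

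*Every $w>0$ arises from some such $\theta$.*

**Proof.** The displayed expression equals $(1+wf(S))/\pi(S)$. Every $S$ satisfies $\pi(S)\le z(\theta)(1+wf(S))$, with equality exactly when $S$ is optimal for $(P^\theta)$. This proves the first claim. The weight $w$ is continuous in $\theta$ and tends to $0$ and $\infty$ at the two ends of the interval. □

Thus $(P^\theta)$ is a weighting method for the reciprocals of $\pi$ and $R-1$. This allows us to use the argument of Bazgan et al. [2] for weighted sums in minimization problems. See Helfrich et al. [8] for such transformations in general.

**Theorem 3.** *Let $R>1$, $0<\alpha<1$ and $1/R<\beta<1$. If*

$$(R-1)\alpha+R\beta\le R, \tag{2}$$

*then every $T$ with $R(T)=R$ has an $(\alpha,\beta)$-approximation in $\mathcal P$. If (2) fails, some instance has an efficient $T$ with $R(T)=R$ which is not $(\alpha,\beta)$-approximated by any optimal solution of any $(P^\theta)$, $\theta\ge1$.*

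**Proof.** Put $\gamma=(\beta R-1)/(R-1)\in(0,1)$. Then (2) reads $\alpha+\gamma\le1$, and $R(S)\ge\beta R$ reads $R(S)-1\ge\gamma(R-1)$. By Lemma 2, some $S\in\mathcal P$ minimizes

$$\frac{\alpha\pi(T)}{\pi(S)}+\frac{\gamma(R-1)}{R(S)-1}$$

over all profitable sets. The value at $T$ is $\alpha+\gamma$. Under (2), both terms at $S$ are therefore at most $1$, as required.

If (2) fails, choose $1-\gamma<\lambda<\alpha$. Take one customer and three sites with fixed costs $\varepsilon,1,1/\varepsilon$. Choose the revenues so that $\pi(\{2\})=R-1$ and

$$\pi(\{i\})=(R-1)\bigl(\lambda+\varepsilon+(1-\lambda)f_i\bigr),\qquad i=1,3.$$

A set of several sites has the revenue of its best member at a higher cost, so it can be ignored. The point of $T=\{2\}$ lies strictly below the segment joining $\{1\}$ and $\{3\}$, so $T$ solves no $(P^\theta)$. As $\varepsilon\to0$,

$$\pi(\{1\})\to\lambda(R-1)<\alpha\pi(T),\qquad R(\{3\})-1\to(1-\lambda)(R-1)<\gamma(R-1).$$

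For small $\varepsilon$, neither site approximates or dominates $T$. Hence $T$ is efficient for $\pi_o\le R-1$. □

To go beyond (2), we fill the gaps between parametric solutions greedily. For $A\subseteq U$, let $\mathrm{chain}(A,U)$ be the following sequence of sets. It starts with $A$. While the current set $S$ differs from $U$, we add a site $i\in U\setminus S$ with the largest *slope* $(C(S\cup\{i\})-C(S))/f_i$. The next facts are standard; see Wolsey [14].

**Lemma 4.** *Let $S$ be a member of $\mathrm{chain}(A,U)$.*

(i) *$S$ lies on or above the segment joining $A$ and $U$.*

(ii) *If $T\subseteq U$ and $C(S)<C(T)$, the step leaving $S$ has slope at least $(C(T)-C(S))/f(T\setminus A)$.*

**Proof.** By submodularity the successive slopes are nonincreasing, which gives (i). The marginal revenues at $S$ of the sites in $T\setminus S$ sum to at least $C(T)-C(S)$, and their costs sum to at most $f(T\setminus A)$. This gives (ii). □

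The idea of augmenting the cheaper of two adjacent parametric solutions from the more expensive one is due to Badanidiyuru et al. [1]. The difficulty is that the last site added may overshoot. We show that a small overlap between the two solutions pays for this completely.

**Lemma 5.** *Let $f(A)<f(B)$, $C(A)\le C(B)$, and $f_i\le f(A\cap B)/3$ for all $i\in B\setminus A$. Let $(F,X)$ be a point of the segment joining $A$ and $B$, with $F,X>0$. For every $0<\sigma\le1/2$, either $S=B$ or some member $S$ of $\mathrm{chain}(A,A\cup B)$ satisfies*

$$C(S)\ge4\sigma(1-\sigma)X,\qquad R(S)\ge(1-\sigma^2)X/F.$$

**Proof.** Rescale $C$ and $f$ separately so that $F=X=1$. This does not change the chain. Put

$$a=4\sigma(1-\sigma),\quad \tau=1-\sigma^2,\quad s=a/\tau,\quad r=f(A).$$

We need $C(S)\ge a$ and $C(S)\ge\tau f(S)$. Suppose that both $A$ and $B$ fail. Let $\ell(t)=1-\theta+\theta t$, with $\theta\ge0$, be the line through them.

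Since $C(B)\ge1\ge a$, we have $\ell(f(B))<\tau f(B)$, whereas $\ell(1)>\tau$. Hence $\theta<\tau$, and $\ell(b)=\tau b$ for some $1<b<f(B)$. It follows that $C(A)>\tau r$, and so $C(A)<a$. Therefore $\theta>0$, and $\ell(t_0)=a$ for some $r<t_0\le1$. Write $\theta=\tau(1-\omega^2)$ with $0<\omega<1$. Then

$$\ell(t)-\tau t=\tau\omega^2(b-t). \tag{3}$$

Setting $t=0$ gives $\tau\omega^2b=\sigma^2+\tau\omega^2$, and hence

$$2\tau\omega^2b-a\omega(1+\omega)=2\bigl(\sigma-(1-\sigma)\omega\bigr)^2\ge0.$$

Put $\mu=\omega(2+\omega)<3$. The last inequality and $t_0=(s-\omega^2b)/(1-\omega^2)$ yield

$$s\le\frac{2\omega b}{1+\omega},\qquad t_0\le\mu(b-t_0). \tag{4}$$

Now let $c=f(A\cap B)/3\le r/3$ and $d=\theta(b-r)/(b-3c)$, so that $0<d\le\theta$. The segment from $A$ to $A\cup B$ has slope at least $\theta(f(B)-r)/(f(B)-3c)\ge d$. By Lemma 4(i), every member of the chain lies on or above the line $L(t)=\ell(r)+d(t-r)$. This line reaches height $a$ at $\bar t=r+\theta(t_0-r)/d$.

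Let $S$ be the first member with $C(S)\ge a$. Its predecessor costs less than $\bar t$, so $f(S)<\bar t+c$. As $L(t)-\tau t$ is decreasing, it suffices to show that $L(\bar t+c)\ge\tau(\bar t+c)$, that is,

$$\tau\bar t+(\tau-d)c\le a. \tag{5}$$

Keeping $d$ fixed, define the affine functions

$$c(\rho)=\frac13\Bigl(b-\frac\theta d(b-\rho)\Bigr),\qquad \bar t(\rho)=\rho+\frac\theta d(t_0-\rho).$$

At $\rho=r$ they equal $c$ and $\bar t$. The first is increasing and vanishes at $\rho_0=b(1-d/\theta)$, so $\rho_0\le r<t_0$. It is therefore enough to verify (5) for these functions at $\rho_0$ and at $t_0$.

**Case 1:** $\rho=\rho_0$. Here $\theta-d=\theta\rho_0/b$, and $\theta(s-t_0)=\tau\omega^2(b-s)$ by (3). Thus

$$d\bigl(s-\bar t(\rho_0)\bigr)=\tau\omega^2(b-s)-\frac{\theta\rho_0(s-\rho_0)}b\ \ge\ \tau\omega^2(b-s)-\frac{\theta s^2}{4b}.$$

The right side is decreasing in $s\ge0$ and vanishes at $s=2\omega b/(1+\omega)$. By (4), $\bar t(\rho_0)\le s$. Since $c(\rho_0)=0$, this is (5).

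**Case 2:** $\rho=t_0$. Here $\bar t(t_0)=t_0$. Since $d\le\theta$, we have $3c(t_0)=\lambda t_0$ for some $0\le\lambda\le1$. By (4),

$$\theta-d=\frac{\theta(1-\lambda)t_0}{b-\lambda t_0}\le\theta(1-\lambda)\mu,\qquad 3c(t_0)\le\lambda\mu(b-t_0).$$

Also $a-\tau t_0=\tau\omega^2(b-t_0)>0$ by (3). Therefore

$$\frac{3(\tau-d)c(t_0)}{a-\tau t_0}\le\lambda\mu+\lambda(1-\lambda)\frac{(1-\omega^2)\mu^2}{\omega^2}.$$

The last fraction equals $(2+\omega)^2-\mu^2\le9-\mu^2\le12-3\mu$. Finally,

$$3-\lambda\mu-\lambda(1-\lambda)(12-3\mu)=(3-\mu)(1-2\lambda)^2+\mu(1-\lambda)^2\ge0,$$

which proves (5). □

We create the overlap by fixing three sites open. For $\emptyset\ne K\subseteq I$, let

$$I_K=K\cup\{i\in I: f_i\le\min_{k\in K}f_k\}.$$

Consider the upper concave envelope of the points of the sets $K\subseteq S\subseteq I_K$. It is nondecreasing and runs from $K$ to $I_K$. Its other vertices correspond to linear pieces of the value of $(P^\theta)$, $\theta\ge0$, restricted to these sets. They can thus be found by the parametric scheme used in [11].

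**Algorithm** *para-fill*;

```
begin
  L := P together with all sets of one, two or three sites;
  for each set K of three sites do
  begin
    find sets S_1, ..., S_q representing the vertices of the
      envelope for K, in order of increasing cost;
    for k := 1 to q-1 do
      add S_{k+1} and chain(S_k, S_k ∪ S_{k+1}) to L;
  end;
end;
```

We can now state our first main result.

**Theorem 6.** *The list produced by para-fill contains $\mathcal P$. For every profitable $T$ and every $0<\sigma\le1/2$, it contains a set $S$ with*

$$C(S)\ge4\sigma(1-\sigma)C(T),\qquad R(S)\ge(1-\sigma^2)R(T). \tag{6}$$

*With $R=R(T)$, this set is an $(\alpha,1-\sigma^2)$-approximation of $T$ for*

$$\alpha=\frac{4\sigma}{R-1}\Bigl(R(1-\sigma)-\frac1{1+\sigma}\Bigr),$$

*whenever this number is positive.*

**Proof.** If $|T|\le3$, take $S=T$. Otherwise let $K$ consist of three most expensive sites of $T$, so that $K\subseteq T\subseteq I_K$. Choose consecutive vertices $A,B$ of the envelope with $f(A)\le f(T)\le f(B)$. Their segment has height $X\ge C(T)$ at $F=f(T)$. Each site of $B\setminus A$ costs at most $f(K)/3\le f(A\cap B)/3$. Lemma 5 gives (6), and Lemma 1 with $s=4\sigma/(1+\sigma)$ gives $\alpha$. □

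For these factors, $(R-1)\alpha+R\beta-R=4\sigma(R-1)+O(\sigma^2)$. Hence for every $R>1$, para-fill guarantees pairs which the parametric method cannot.

As in [11], the number of UFLPs solved depends on the number of break points. For integer $c_{ij}$ and $f_i$, polynomially many suffice if we give up $\mathcal P$ and a factor $1+\varepsilon$ in the second inequality of (6). We list the sets of at most three sites and each $I_K$, and treat only the segments above the costs $F=f(K)(1+\varepsilon)^k<f(I_K)$, $k\ge0$. To find such a segment, bisect $\theta\in[0,C(I)]$, keeping at the two ends optimal sets with $f(A)\le F<f(B)$. Distinct slopes of the envelope differ by at least $f(I)^{-2}$. Once the interval is shorter than this, $A$ and $B$ lie on one segment and Lemma 5 applies.

## 4. Approximation in polynomial time

We now dispense with the UFLP solver. Recording all intermediate sets of seeded greedy runs was proposed in [13] for the revenue–cost frontier. We use one seed and exclude the sites which cost more than it.

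**Algorithm** *seed-greedy*;

```
begin
  L := ∅;
  for each site i do add chain({i}, I_{i}) to L;
end;
```

The list has at most $m^2$ members and takes $O(m^3n)$ arithmetic operations. Put $g(s)=1-e^{-s}$ and $\kappa(s)=s/g(s)$.

**Lemma 7.** *For $s>0$:*

(i) *$\ln\kappa(s)-s/2$ is negative and decreasing;*

(ii) *$\kappa(s)\ge1+s/2$;*

(iii) *$s/2+2\sqrt{e^{-s}\kappa(s)}\ge2$.*

**Proof.** With $y=s/2$, we have $\kappa(s)=e^yy/\sinh y=y+y\coth y$. This gives (i) and (ii). Part (iii) is trivial for $y\ge2$. For $y<2$, since $e^{-s}\kappa(s)=y\coth y-y$, it is equivalent to $y\coth y\ge1+y^2/4$. Now

$$\frac{y\cosh y-(1+y^2/4)\sinh y}{y^3}=\sum_{k\ge1}\frac{k(3-2k)}{2\,(2k+1)!}\,y^{2k-2}.$$

This function is decreasing in $y>0$ and equals $e^{-2}/4>0$ at $y=2$. □

The following is our second main result. The most expensive site of the target may be a poor seed, so the proof first replaces the target by a set with no wasteful site.

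**Theorem 8.** *For every profitable $T$ and every $s>0$, the list produced by seed-greedy contains a set $S$ with*

$$C(S)\ge(1-e^{-s})C(T),\qquad R(S)\ge\frac{1-e^{-s}}sR(T). \tag{7}$$

*Consequently, if $R(T)\ge R>1$ and $0<s\le\ln R$, it contains an $(\alpha_R(s),\beta(s))$-approximation of $T$, where*

$$\alpha_R(s)=\frac{R(1-e^{-s})-s}{R-1},\qquad\beta(s)=\frac{1-e^{-s}}s.$$

**Proof.** The second statement follows from (7) and Lemma 1, since $\alpha_R(s)=g(s)-(s-g(s))/(R-1)$ increases with $R$ and is positive for $0<s\le\ln R$.

To prove (7), let $a=g(s)C(T)$. For every $T'$ with $C(T')>a$, define

$$\Phi(T')=f(T')\ln\frac{C(T')}{C(T')-a}.$$

Then (7) asks for $C(S)\ge a$ and $R(S)\ge a/\Phi(T)$. Keeping $a$ fixed, replace $T$ by a minimizer of $\Phi$, and redefine $s$ by $a=g(s)C(T)$. This can only strengthen the claim. Rescale so that $C(T)=f(T)=1$. Now $a=g(s)$ and $\Phi(T)=s$. With $\tau=1/\kappa(s)<1$, we need $C(S)\ge a$ and $C(S)\ge\tau f(S)$.

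Let $i$ be a most expensive site of $T$, and put $c=f_i$, $u=1-c$ and $v=C(\{i\})$. If $u=0$, take $S=T$. Otherwise we claim that

$$1-v\le\frac a{g(s/u)}=\tau u\,\kappa(s/u). \tag{8}$$

This is clear if $1-v\le a$. If $1-v>a$, then $C(T\setminus\{i\})\ge1-v>a$, and minimality gives

$$s\le\Phi(T\setminus\{i\})\le u\ln\frac{1-v}{1-v-a},$$

which rearranges to (8).

Put $b=\max\{a,1-\tau u\}<1$. Let $S$ be the first member of $\mathrm{chain}(\{i\},I_{\{i\}})$ with $C(S)\ge b$. It exists because $T\subseteq I_{\{i\}}$. If $S=\{i\}$, then $v\ge1-\tau u\ge\tau c$ and we are done.

Otherwise join consecutive points of the chain by segments. By Lemma 4(ii), this path has slope at least $(1-h)/u$ at height $h\le b$. It therefore reaches height $b$ at a cost of at most $c+u\ln\frac{1-v}{1-b}$. The rest of the step to $S$ costs at most $c$ and has slope at least $(1-b)/u$. Since $(1-b)/u\le\tau$, we obtain

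$$\frac{C(S)}\tau-f(S)\ \ge\ E:=\frac b\tau-c-u\ln\frac{1-v}{1-b}-c\Bigl(1-\frac{1-b}{\tau u}\Bigr).$$

It remains to show that $E\ge0$.

**Case 1:** $b=1-\tau u$. By (8) and Lemma 7(i) and (ii),

$$E\ge\kappa(s)-1-u\ln\kappa(s/u)\ge\frac s2-\frac s2=0.$$

**Case 2:** $b=a$. By (8) and Lemma 7(i),

$$\ln(1-v)\le\ln u+\ln\kappa(s/u)-\ln\kappa(s)\le-c+\frac{sc}{2u}.$$

With $\eta=e^{-s}\kappa(s)$, it follows that

$$E=cs-2c-u\ln(1-v)+\frac{c\eta}u\ \ge\ c\Bigl(\frac s2-2+u+\frac\eta u\Bigr)\ \ge\ c\Bigl(\frac s2-2+2\sqrt\eta\Bigr).$$

This is nonnegative by Lemma 7(iii). □

At $s=\ln R$, the profit factor is $1-\ln R/(R-1)$, the single objective bound of [10]. We next show that no point of the curve can be improved. We use the theorem of Dinur and Steurer [4, Corollary 1.5]: for every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance. The iterated reduction follows Guha and Khuller [7].

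**Theorem 9.** *Assume P ≠ NP. Fix a rational $R>1$ and $\alpha,\beta\in(0,1]$. A polynomial-time algorithm can list, for every instance, an $(\alpha,\beta)$-approximation of each efficient solution of profitability at least $R$ if and only if*

$$\alpha\le\alpha_R(s)\ \text{ and }\ \beta\le\beta(s)\quad\text{for some }0<s\le\ln R. \tag{9}$$

**Proof.** Sufficiency is Theorem 8. Suppose that (9) fails and that such an algorithm exists. Failure of (9) is an open condition, so we may lower $\alpha$ and $\beta$ slightly and assume that they are rational. Consider the compact set

$$\Omega=\{(t,h): t\ge0,\ \ \beta t\le h\le1,\ \ Rh-t\ge\alpha(R-1)\}.$$

On $\Omega$ we have $h>0$ and $t\le R$. We also have $h>g(t)$. Otherwise $t>0$, $\alpha\le\alpha_R(t)$ and $\beta\le\beta(t)$. Since $\alpha_R(\cdot)$ is largest at $\ln R$ and $\beta(\cdot)$ is decreasing, $s=\min\{t,\ln R\}$ would satisfy (9).

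By compactness, $h\ge g(t)+\delta$ on $\Omega$ for some $\delta>0$. Concavity gives $g((1+\delta)t)\le g(t)+\delta te^{-t}\le g(t)+\delta$. Hence

$$1-h\le e^{-(1+\delta)t}\quad\text{on }\Omega. \tag{10}$$

Take a set cover instance of size $N$ with optimum $k$. We may assume that $k$ is known, by trying all values and abandoning any trial that fails. While $n'>0$ elements are uncovered, form a BUFLP with the sets as sites and these elements as customers. Let $f_i=n'$, $D_j=Rk$, $p=2$ and $\pi_o=\alpha(R-1)$. Let $t_{ij}=1$ if set $i$ contains $j$, and $t_{ij}=2$ otherwise.

A choice of $tk$ sets covering $hn'$ of these elements has profit $kn'(Rh-t)$ and profitability $Rh/t$. An optimal cover has $t=h=1$, and some efficient solution is at least as good in both objectives. The list thus contains a member with $(t,h)\in\Omega$. Select its sets and repeat.

Each round covers a new element. At least one element is uncovered before the last round, so by (10) the values of $t$ in the earlier rounds sum to at most $\ln N/(1+\delta)$. The cover therefore uses at most $k\bigl(R+\ln N/(1+\delta)\bigr)$ sets. For large $N$, this contradicts [4]. □

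The reduction uses only equal fixed costs and the metric costs $t_{ij}\in\{1,2\}$, so the result holds for this special case as well.

## 5. An illustrative example

Consider the data in Table 1, with $\pi_o=1$.

*Table 1. Data for the example*

| Site $i$ | $c_{i1}$ | $c_{i2}$ | $c_{i3}$ | $f_i$ |
|---|---|---|---|---|
| 1 | 30 | 30 | 0 | 2 |
| 2 | 60 | 0 | 0 | 10 |
| 3 | 0 | 60 | 0 | 10 |
| 4 | 60 | 60 | 680 | 200 |

The efficient vectors $(\pi,R)$ are $(58,30)$, $(78,7.5)$, $(100,6)$ and $(600,4)$. They are attained by $\{1\}$, $\{1,2\}$, $\{2,3\}$ and $\{4\}$.

(i) The parametric method finds $\{4\}$ for $1<\theta\le370/99$ and $\{1\}$ for $370/99\le\theta<30$. The former has only $2/3$ of the profitability of $\{2,3\}$, and the latter only 58% of its profit.

(ii) Starting at site 2, seed-greedy generates $\{2\}$, $\{1,2\}$ and $\{1,2,3\}$. It also lists $\{1\}$ and $\{4\}$. It thus finds three efficient vectors, and $\{1,2,3\}$ is a $(0.98,10/11)$-approximation of the remaining one. Para-fill finds all four, simply because the sets are small.

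(iii) If $\pi_o=70$, the weighting method with a large weight on profitability returns $(78,7.5)$, which solves no $(P^\theta)$. So the inclusion of the weighting solutions among the parametric ones [11, Theorem 4] can fail when (1) excludes profitable sets. Our proofs do not use that inclusion.

## 6. Comparison of the guarantees

Table 2 gives the common factor $\alpha=\beta$ guaranteed for a target of profitability $R$, rounded down. The first row is $R/(2R-1)$, from (2). The second uses $s=\ln2,\ 1.225,\ 1.076,\ 1$, and the third uses $\sigma=0.366,\ 0.35,\ 0.34,\ 1/3$.

*Table 2. Factor guaranteed in both objectives*

| Method | Exact UFLP solver | $R=2$ | $R=5$ | $R=10$ | $R\to\infty$ |
|---|---|---|---|---|---|
| Parametric method [11] | needed | 0.666 | 0.555 | 0.526 | $1/2$ |
| seed-greedy | not needed | 0.306 | 0.576 | 0.612 | $1-1/e$ |
| para-fill | needed | 0.784 | 0.877 | 0.884 | $8/9$ |

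For $R\ge5$, seed-greedy has a better worst-case common factor than the parametric method, although it solves no UFLP. For comparison, the efficient solutions reported in Table 4 of [11] have profitabilities between 3.44 and 8.45.

## 7. Conclusion

The parametric UFLP finds efficient solutions of the BUFLP, but it can represent the others with a factor close to $1/2$. Fixing three sites and filling the gaps greedily raises this limit to $8/9$. Without a solver, one greedy run from each site attains the best trade-off possible in polynomial time, unless P = NP. The guarantees use only that $C$ is nondecreasing and submodular with $C(\emptyset)=0$, so they carry over to other location models with such a revenue function. We do not claim that the curve of Theorem 6 is optimal among methods which use an exact solver.

## References

[1] A. Badanidiyuru, S. Dobzinski, S. Oren, Optimization with demand oracles, arXiv:1107.2869.

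[2] C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, The power of the weighted sum scalarization for approximating multiobjective optimization problems, arXiv:1908.01181.

[3] J. Brimberg, P. Hansen, G. Laporte, N. Mladenović, D. Urošević, The maximum return-on-investment plant location problem with market share, Les Cahiers du GERAD G-2005-25, 2005.

[4] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proceedings of STOC 2014; arXiv:1305.1979.

[5] U. Feige, N. Immorlica, V.S. Mirrokni, H. Nazerzadeh, PASS approximation: A framework for analyzing and designing heuristics, Microsoft Research report MSR-TR-2009-130, 2009.

[6] M. Feldman, A. Kuhnle, Bicriteria submodular maximization, arXiv:2507.10248.

[7] S. Guha, S. Khuller, Greedy strikes back: Improved facility location algorithms, Journal of Algorithms 31 (1999) 228–248.

[8] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen, Using scalarizations for the approximation of multiobjective optimization problems: Towards a general theory, arXiv:2305.15173.

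[9] Z. Jiang, S. Chen, H. Zhang, W. Yang, S. Chen, Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization, arXiv:2612.21633.

[10] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, X. Xiao, Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization, Proceedings of the VLDB Endowment 14 (10) (2021).

[11] Y.-S. Myung, H.-G. Kim, D.-W. Tcha, A bi-objective uncapacitated facility location problem, European Journal of Operational Research 100 (1997) 608–616.

[12] M. Sviridenko, A note on maximizing a submodular set function subject to a knapsack constraint, Operations Research Letters 32 (2004) 41–43.

[13] K. Vombatkere, E. Terzi, Approximate Pareto frontiers for submodular utility and cost tradeoffs, Proceedings of CIKM 2026; arXiv:2602.15964.

[14] L.A. Wolsey, Maximising real-valued submodular functions: Primal and dual heuristics for location problems, Mathematics of Operations Research 7 (1982) 410–425.
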